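# Classifying monotone associative independent products of credal sets on finite spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuznetsov's extension of two credal sets lies between their strong extension and their epistemic extension. We ask which other constructions in this range can be used consistently with more than two variables. Consider a rule that combines any two credal sets on finite spaces so that each variable is irrelevant to the other. We prove that if the rule is associative, and monotone under coarsening of variables and weakening of assessments, then it is one of these three extensions. Neither symmetry nor continuity is assumed. Two upper probabilities, on variables with at most four values, identify the rule.

**Keywords**

Credal sets, independent products, Kuznetsov's extension, strong extension, epistemic extension, associativity.

## 1 Introduction

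Kuznetsov [11] proposed to call two variables independent when their intervals of expected values multiply:

$$\mathbb E[f(X)g(Y)]=\mathbb E[f(X)]\times\mathbb E[g(Y)] \tag{1}$$

for all bounded $f$ and $g$. The largest set of joint distributions that obeys (1) and has prescribed marginal sets is Kuznetsov's extension. Cozman [6, 7] placed it between the strong and the epistemic extension. He also showed that it equals the former when one variable is binary, and described it by a linear program when the marginals are finitely generated.

These results do not explain why one should stop at this particular place between the two extremes, since averaging already produces a continuum of intermediate rules. With three or more variables, however, the outcome should not depend on how the variables are grouped. Nor should discarding information ever sharpen a conclusion. Which rules meet these two demands?

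We show that, on finite spaces, Kuznetsov's extension is the only intermediate rule that does. This characterizes the extension without mentioning interval multiplication.

Concepts of independence for credal sets are compared in [5]. The closest earlier work is that of De Cooman, Miranda and Zaffalon [9], who study independent products in general and prove associativity for the strong and epistemic extensions, and that of Cozman and de Campos [8] on Kuznetsov's condition for several variables. Zaffalon and Miranda [17] characterize the strong extension by different conditions.

In convex geometry, the strong and Kuznetsov extensions are the minimal and maximal tensor products [13]. They coincide exactly when one factor is a simplex [2]. Netzer [14] describes the functorial products between them, without requiring associativity. Products have been characterized axiomatically for single measures [3] and in noncommutative probability [12]. We know of no earlier classification of associative rules for credal sets, even among rules that satisfy (1).

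Sections 2 and 3 give the definitions and axioms. Section 4 studies a rule on two small credal sets, and Section 5 deduces the classification. Section 6 shows that no axiom can be dropped, and Section 7 concludes.

## 2 Credal sets, cones, extensions

Every variable has finitely many values. A *credal set* is a non-empty closed convex set of probability densities. We use the same letter for a credal set $K$ and for the cone of nonnegative multiples of its elements. The set is *finitely generated* if this cone is polyhedral. The dual cone $K^*$ consists of the functions $f$ with $f\cdot p\ge0$ for all $p\in K$.

A joint density $t(X,Y)$ is a matrix whose rows are indexed by $X$. Given credal sets $K$ for $X$ and $L$ for $Y$, put

$$\begin{aligned}
K\otimes_sL&=\operatorname{conv}\{p\otimes q: p\in K,\ q\in L\},\\
K\otimes_kL&=\{t:(f\otimes g)\cdot t\ge0\text{ for all }f\in K^*,\ g\in L^*\},\\
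K\otimes_eL&=\{t:\text{every column of }t\text{ is in }K\text{ and every row is in }L\}.
\end{aligned}$$

The first is the *strong extension*. The third is the *epistemic extension*, or independent natural extension [9, 16].

The second is *Kuznetsov's extension*. For finitely generated sets this is Theorem 3 of [7], and the general case is short. The inequalities are forced by (1). Conversely, suppose that the expectations of $f$ lie in $[a_0,a_1]$, where $a_0<a_1$. Write $f=a_0f_0+a_1f_1$ with $f_0,f_1\in K^*$ and $f_0+f_1=1$, and do the same for $g$ and an interval $[b_0,b_1]$. Under a density in $K\otimes_kL$, the expectation of $fg$ is then a convex combination of the numbers $a_ib_j$. Degenerate intervals follow by a limit, and product densities attain the endpoints in (1).

Write $I$ for an identity map. Since $L^{**}=L$,

$$t\in K\otimes_kL\iff(f\otimes I)t\in L\ \text{ for all }f\in K^*, \tag{2}$$

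and likewise for the other factor. Taking indicator functions for $f$ shows that $K\otimes_sL\subseteq K\otimes_kL\subseteq K\otimes_eL$.

A cone in a nonzero finite-dimensional space is *proper* if it is closed and convex, contains no line, and spans the space. A credal set is a proper cone in its linear span, and interiors are always taken in this span. The definitions of $\otimes_s$ and $\otimes_k$ apply to all proper cones and give proper cones. These two products are dual: $(K\otimes_sL)^*=K^*\otimes_kL^*$.

## 3 Product rules and their invariance

A *product rule* assigns a joint credal set $K\boxtimes L$ to every pair of credal sets $K,L$, on any two finite spaces. We impose three axioms.

**Irrelevance:** $K\boxtimes L\subseteq K\otimes_eL$. That is, conditioning on a value of one variable leaves the density of the other in its given credal set.

**Monotonicity:** If the substitutions $X'=\phi(X)$ and $Y'=\psi(Y)$ carry $K$ into $K'$ and $L$ into $L'$, then together they carry $K\boxtimes L$ into $K'\boxtimes L'$.

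**Associativity:** $(K\boxtimes L)\boxtimes M=K\boxtimes(L\boxtimes M)$.

The three extensions satisfy the first two axioms by inspection. They are also associative. For the strong extension, both groupings give the convex hull of the triple products. For Kuznetsov's extension, both give the arrays $t$ with $(f\otimes g\otimes h)\cdot t\ge0$ for all $f,g,h$ in the dual cones. For the epistemic extension, both give the arrays whose lines in the three directions lie in $K$, $L$ and $M$.

Until the end of Section 5, $\boxtimes$ denotes a rule that satisfies the axioms. Exchanging the two factors gives another such rule, so arguments about the first factor also apply to the second.

**Theorem 1** *We have $K\otimes_sL\subseteq K\boxtimes L$. Moreover, if $T$ and $U$ are nonnegative matrices with $TK\subseteq K'$ and $UL\subseteq L'$ as cones, then*

$$(T\otimes U)(K\boxtimes L)\subseteq K'\boxtimes L'. \tag{3}$$

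*Proof.* For single densities, irrelevance gives $\{p\}\boxtimes\{q\}=\{p\otimes q\}$. Monotonicity and convexity then give the first claim. The strong and epistemic extensions of $\{r\}$ and $L$ both equal $r\otimes L$, so $\{r\}\boxtimes L=r\otimes L$.

It suffices to prove (3) for $U=I$ and $L'=L$. Fix $t\in K\boxtimes L$, and suppose first that the columns of $T$ sum to one. Let $r$ be the density of a random function $w$ such that each $w(x)$ is distributed as column $x$ of $T$. The substitution $(w,x)\mapsto w(x)$ carries $r\otimes p$ to $Tp$. By associativity,

$$r\otimes t\in\{r\}\boxtimes(K\boxtimes L)=(r\otimes K)\boxtimes L,$$

and monotonicity gives $(T\otimes I)t\in K'\boxtimes L$.

In general, scale $T$ so that its columns sum to at most one. Fix a density $p'\in K'$, let $s$ denote the sum of coordinates, and put

$$\tilde Tp=(1,0)\otimes Tp+\big(s(p)-s(Tp)\big)\,(0,1)\otimes p'.$$

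This matrix is nonnegative, its columns sum to one, and it carries $K$ into $\mathbb R^2_+\otimes_sK'$. Hence $(\tilde T\otimes I)t\in\mathbb R^2_+\boxtimes(K'\boxtimes L)$. The first row of this array is $(T\otimes I)t$, which belongs to $K'\boxtimes L$ by irrelevance. □

We need a version of this theorem that is free of coordinates. A *framed cone* is a proper cone $K$ together with a polyhedral proper cone $K^\circ\supseteq K$, its *frame*. It is *tight* if $K=K^\circ$. A linear map between framed cones is *admissible* if it sends cone into cone and frame into frame.

A credal set is framed by the nonnegative vectors in its span. Every framed cone is isomorphic to one of this kind: use the facet functionals of its frame as coordinates. By Farkas' lemma, an admissible map between credal sets is the restriction of a nonnegative matrix.

Theorem 1 therefore lets us transport $\boxtimes$ to framed cones, independently of the isomorphisms chosen. The cone $K\boxtimes L$ spans the tensor product of the two spaces, its frame is $K^\circ\otimes_kL^\circ$, and

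$$K\otimes_sL\subseteq K\boxtimes L\subseteq(K\otimes_kL^\circ)\cap(K^\circ\otimes_kL). \tag{4}$$

Associativity persists, and (3) holds for all admissible maps.

## 4 Testing a rule on an interval and a square

The first test case is $H=\{(p_0,p_1):p_0\ge p_1\ge0\}$, which says that an event has probability at most $1/2$. It is generated by $h_0=(1,0)$ and $h_1=(1,1)$. Its frame is generated by $h_0$ and $h_1-h_0$. By (2), as in Theorem 2 of [7],

$$H\otimes_kL=H\otimes_sL=h_0\otimes L+h_1\otimes L. \tag{5}$$

Write a $2\times2$ matrix as $\sum c_{ij}\,h_i\otimes h_j$. Then $H\otimes_eH$ is defined by

$$c_{01},\ c_{10},\ c_{11}\ge0,\qquad c_{00}+c_{01}\ge0,\qquad c_{00}+c_{10}\ge0, \tag{6}$$

and $H\otimes_sH$ is obtained by adding $c_{00}\ge0$.

For a credal set $K$ and a function $f\in K^*$ with positive and negative parts $f^+$ and $f^-$, put $T_fp=(f^+\cdot p,\ f^-\cdot p)$. This nonnegative matrix carries $K$ into $H$, and

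$$c_{00}\big((T_f\otimes T_g)t\big)=(f\otimes g)\cdot t. \tag{7}$$

**Theorem 2** *Suppose that $H\boxtimes H=H\otimes_sH$. Then $K\boxtimes L\subseteq K\otimes_kL$ for all $K,L$. Moreover, (3) holds for all linear maps with $TK\subseteq K'$ and $UL\subseteq L'$. In particular, $K\boxtimes L$ does not depend on the frames.*

*Proof.* The first claim follows from Theorem 1 and (7). For the second it again suffices to treat $T$. Take an interior point $p'$ of $K'$ and a linear functional $s$ that is positive on $K^\circ\setminus\{0\}$, and put

$$\tilde Tp=h_0\otimes Tp+m\,s(p)\,h_1\otimes p'.$$

For $m>0$ this map carries $K$ into $H\boxtimes K'$. The rows of $\tilde Tp$ are $Tp+ms(p)p'$ and $ms(p)p'$. For large $m$, both lie in $K'$ for every $p\in K^\circ$, so $\tilde T$ is admissible. If $t\in K\boxtimes L$, then

$$(\tilde T\otimes I)t\in H\boxtimes(K'\boxtimes L)\subseteq H\otimes_k(K'\boxtimes L).$$

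The coefficient of $h_0$ is $(T\otimes I)t$, and it lies in $K'\boxtimes L$ by (5). □

The second test case is a square, which we use in two positions. For a vector $x$, write $[x]=(1,x)$. For a compact convex set $C$, let $\langle C\rangle$ be the cone generated by the vectors $[x]$ with $x\in C$. In $\mathbb R^3$, with basis $e_0,e_1,e_2$, consider the tight cones

$$Q=\langle[-1,1]^2\rangle,\qquad D=Q^*=\langle\{x:|x_1|+|x_2|\le1\}\rangle.$$

Define a linear map $\Delta$, its transpose $\mu$, and a tensor $\beta(x)$ by

$$\Delta e_i=e_i\otimes e_i,\qquad\mu(e_i\otimes e_j)=\delta_{ij}e_i,\qquad\beta(x)=\Delta[x].$$

Put $\mathbf 1=(1,1)$. The tensor $\beta(\mathbf 1)$ is a form of the Popescu–Rohrlich box [15], and $\mu$ is the parity operation used to combine such boxes in [10]. For $j=1,2$,

$$2\Delta(e_0\pm e_j)=(e_0+e_j)\otimes(e_0\pm e_j)+(e_0-e_j)\otimes(e_0\mp e_j). \tag{8}$$

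Thus $\Delta D\subseteq D\otimes_sD$, and by duality $\mu(Q\otimes_kQ)\subseteq Q$. In particular, $\mu:Q\boxtimes Q\to Q$ is admissible.

By (2), $\Delta v\in D\otimes_kQ$ exactly when $v\in Q$. Hence the closed convex sets

$$B=\{x:\beta(x)\in D\boxtimes Q\},\qquad B'=\{x:\beta(x)\in Q\boxtimes D\}$$

lie in $[-1,1]^2$. They contain $(1,0)$ by (8). They are invariant under sign changes and under the exchange of coordinates, since these are automorphisms of both $Q$ and $D$. The map $\Delta\mu$ is the average of $\rho\otimes\rho$ over the four matrices $\rho=\operatorname{diag}(1,\pm1,\pm1)$. Therefore

$$\mu(D\boxtimes Q)\subseteq\langle B\rangle,\qquad\mu(Q\boxtimes D)\subseteq\langle B'\rangle. \tag{9}$$

Let $Sx=(x_1+x_2,\ x_1-x_2)$ and $S_a(z,x)=(z,aSx)$. Then

$$(S_1\otimes S_a)\,\beta(\lambda\mathbf 1)=\beta(2a\lambda\mathbf 1). \tag{10}$$

The maps $S_1:D\to Q$ and $S_{1/2}:Q\to D$ are isomorphisms, so we may define

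$$\eta=\max\{\lambda:\lambda\mathbf 1\in B\}=\max\{\lambda:\lambda\mathbf 1\in B'\}.$$

Symmetry and convexity give $1/2\le\eta\le1$, and

$$|x_1|+|x_2|\le2\eta z\quad\text{for all }(z,x)\in\langle B\rangle\cup\langle B'\rangle. \tag{11}$$

The next theorem links the two test cases. Any departure from the strong extension on $H$ could be used to increase $\eta$, unless $\eta$ is already one.

**Theorem 3** *If $\eta<1$, then $H\boxtimes H=H\otimes_sH$.*

*Proof.* Choose $r$ with $\eta<r<1$. Let $P$ be the convex hull of the points $(\pm\eta,\pm\eta)$, $(\pm r,0)$ and $(0,\pm r)$. Then $P\subseteq B\cap[-r,r]^2$, and the four points $(\pm\eta,0)$, $(0,\pm\eta)$ are interior to $P$. Let $G=\langle P\times P\rangle$, with the tight frame. We construct two admissible maps, using a large number $m$.

For the first map, consider these elements of $G\otimes_sQ$:

$$u=[0,\eta\mathbf 1]\otimes[\mathbf 1],\qquad v=\frac14\sum_{\sigma\in\{-1,1\}^2}[\eta\sigma,\eta\sigma]\otimes[\sigma].$$

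Applying a facet functional $e_0\pm e_j$ of $Q$ to the second factor of $v$ gives $[a,a]$, where $a$ is one of the four interior points above. By (2), $mv-u\in G\otimes_kQ$ for large $m$. So

$$\Psi h_0=u,\qquad\Psi h_1=mv$$

defines an admissible map $\Psi:H\to G\boxtimes Q$.

For the second map, define $\Phi$ linearly by

$$\Phi(h_0\otimes[a,b])=\beta(a),\qquad\Phi(h_1\otimes[a,b])=m\beta(b).$$

As $G$ is tight, (4) and (5) give $H\boxtimes G=h_0\otimes G+h_1\otimes G$. Since $P\subseteq B$, the map $\Phi$ carries this cone into $D\boxtimes Q$. The frame of $H\boxtimes G$ is $h_0\otimes G+(h_1-h_0)\otimes G$, and

$$\Phi\big((h_1-h_0)\otimes[a,b]\big)=\Delta(m-1,\ mb-a).$$

This tensor lies in $D\otimes_kQ$ for all $a,b\in P$ once $(m+1)r\le m-1$. So $\Phi:H\boxtimes G\to D\boxtimes Q$ is admissible for large $m$.

Associativity now lets us compose three maps:

$$\begin{aligned}
H\boxtimes H&\xrightarrow{\ I\otimes\Psi\ }H\boxtimes(G\boxtimes Q)=(H\boxtimes G)\boxtimes Q\\
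&\xrightarrow{\ \Phi\otimes I\ }(D\boxtimes Q)\boxtimes Q=D\boxtimes(Q\boxtimes Q)\xrightarrow{\ I\otimes\mu\ }D\boxtimes Q.
\end{aligned}$$

The last map sends $\beta(a)\otimes[\sigma]$ to $\beta(a_1\sigma_1,a_2\sigma_2)$. Consequently an element $\sum c_{ij}h_i\otimes h_j$ of $H\boxtimes H$ is sent to

$$c_{00}\,\beta(0)+c\,\beta(\eta\mathbf 1),\qquad\text{where }c=mc_{01}+mc_{10}+m^2c_{11}.$$

By (9) and (11), $2\eta c\le2\eta(c_{00}+c)$. Thus $c_{00}\ge0$, and (6) completes the proof. □

**Theorem 4** *Either $\eta=1$ or $\eta=1/2$.*

*Proof.* Suppose that $\eta<1$. By Theorems 2 and 3 we may ignore frames.

Applying $\Delta\otimes I$ to $\beta(\eta\mathbf 1)\in D\boxtimes Q$ gives an element of $(D\boxtimes D)\boxtimes Q=D\boxtimes(D\boxtimes Q)$. Applying $I\otimes\mu$ next returns the original tensor. By (9),

$$\beta(\eta\mathbf 1)\in D\boxtimes\langle B\rangle. \tag{12}$$

Similarly, $I\otimes\Delta$ carries $Q\boxtimes\langle B'\rangle$ into $Q\boxtimes(Q\boxtimes D)=(Q\boxtimes Q)\boxtimes D$, which $\mu\otimes I$ carries into $Q\boxtimes D$. Since $\mu(\mu\otimes I)(I\otimes\Delta)=\mu$, it follows from (9) that

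$$\mu(Q\boxtimes\langle B'\rangle)\subseteq\langle B'\rangle. \tag{13}$$

Let $\|\cdot\|$ be the norm with unit ball $B'$, and let $\gamma=\max_{x\in B}\|Sx\|$. Applying $S_1\otimes S_{1/\gamma}$ to (12) and using (10), we get $\beta(2\eta\mathbf 1/\gamma)\in Q\boxtimes\langle B'\rangle$. By (13), $2\eta/\gamma\le\eta$, so $\gamma\ge2$.

Take $x\in B$ with $\|Sx\|\ge2$. By symmetry we may assume that $x_1\ge x_2\ge0$. From $Sx=(x_1-x_2)\mathbf 1+2x_2(1,0)$ and (11),

$$2\le\frac{x_1-x_2}{\eta}+2x_2=\frac{x_1+x_2}{\eta}-2x_2\Big(\frac1\eta-1\Big)\le2-2x_2\Big(\frac1\eta-1\Big).$$

As $\eta<1$, this forces $x_2=0$. Then $2\le x_1/\eta\le1/\eta$, and so $\eta=1/2$. □

## 5 Classifying the rules

Theorem 3 of [7] shows that membership in Kuznetsov's extension can be checked on one pair of marginal constraints at a time. The following result will give the same property for every rule with $\eta=1$. Its last step uses the idea, found in [1], that a polyhedral cone retracts linearly onto its faces.

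**Theorem 5** *Suppose that $\eta=1$. Let $K'$ be a finitely generated credal set, let $T$ be a nonnegative matrix, and suppose that $K=\{p\in\mathbb R^n_+:Tp\in K'\}$ is nonzero. If $t\in K\otimes_eL$ and $(T\otimes I)t\in K'\boxtimes L$, then $t\in K\boxtimes L$. The same holds with the factors exchanged.*

*Proof.* There are three steps.

1\. *Products with the square.* Let $G$ be any framed cone and let $w\in Q\otimes_kG$. The map $Uf=(f\otimes I)w$ carries $D$ into $G$, and it is admissible because $D$ is tight. Since $\beta(\mathbf 1)\in Q\boxtimes D$ and $(I\otimes U)\beta(\mathbf 1)=w$, we have $w\in Q\boxtimes G$. With (4), this gives $Q\boxtimes G=Q\otimes_kG$. Using the four facet functionals of $Q$ as coordinates,

$$Q\boxtimes G=\{(z_1,z_2,z_3,z_4)\in G^4:z_1+z_2=z_3+z_4\}. \tag{14}$$

The frame is given by the same formula with $G^\circ$ in place of $G$.

2\. *Encoding $t$.* Let $N$ be the credal set with cone $\mathbb R^n_+\times K'$. Put $jp=(p,Tp)$ and $V=j(\operatorname{span}K)$. Then

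$$N\cap V=jK,\qquad N^\circ\cap V=jK^\circ. \tag{15}$$

The rows of $t$ lie in $L$, so $t\in\mathbb R^n_+\otimes_sL$. Apply Theorem 1 to the inclusions of $\mathbb R^n_+$ and $K'$ in $N$, and add the images of $t$ and $(T\otimes I)t$. This gives $(j\otimes I)t\in N\boxtimes L$.

Form the quotient space

$$Z=(\operatorname{span}N)^4\big/\{(v,v,-v,-v):v\in V\},$$

and let $\iota_1,\dots,\iota_4:\operatorname{span}N\to Z$ be the four natural injections. Put $G=\sum_a\iota_aN$ and $G^\circ=\sum_a\iota_aN^\circ$. With $s$ the sum of coordinates, define functionals $\phi_1,\dots,\phi_4$ on $Z$ by

$$\phi_a(\iota_by)=W_{ab}\,s(y),\qquad W=\begin{pmatrix}0&2&1&1\\2&0&1&1\\1&1&0&2\\1&1&2&0\end{pmatrix}.$$

They are well defined because $W_{a1}+W_{a2}=W_{a3}+W_{a4}$. Their sum is positive on $G^\circ\setminus\{0\}$, so $G$ is a polyhedral framed cone. Each $\iota_a:N\to G$ is admissible.

For $p\in\operatorname{span}K$, put $Jp=(\iota_1jp,\dots,\iota_4jp)$. The map $J$ is injective, and its values satisfy the equation in (14). Each of the four components of $(J\otimes I)t$ lies in $G\boxtimes L$. Applying (14) to the cone $G\boxtimes L$, we obtain

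$$(J\otimes I)t\in Q\boxtimes(G\boxtimes L)=(Q\boxtimes G)\boxtimes L. \tag{16}$$

3\. *Decoding $t$.* Put $\phi(z_1,\dots,z_4)=\sum_a\phi_a(z_a)$. This functional is nonnegative on the frame of $Q\boxtimes G$, and $\phi J=0$.

If $z\in Q\boxtimes G$ and $\phi(z)=0$, then $z_a=\iota_ay_a$ for some $y_a\in N$. The equation in (14) forces $y_1=y_2=y_3=y_4\in V$, so $z\in JK$ by (15). In the same way, the zeros of $\phi$ on the frame lie in $JK^\circ$.

Let $\Pi$ be a linear left inverse of $J$, let $p'$ be an interior point of $K$, and put

$$Rz=\Pi z+m\,\phi(z)\,p'.$$

Then $RJ=I$. Choose finitely many generators for $Q\boxtimes G$ and for its frame. Those with $\phi(z)=0$ are sent by $R$ into $K$ and $K^\circ$ respectively. For large $m$, all the others are sent into $K$. Hence $R:Q\boxtimes G\to K$ is admissible, and applying $R\otimes I$ to (16) gives $t\in K\boxtimes L$.

Exchanging the factors does not change $\eta$, which proves the last claim. □

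We can now prove the main result.

**Theorem 6** *Exactly three product rules for credal sets on finite spaces satisfy irrelevance, monotonicity and associativity: the strong extension, Kuznetsov's extension and the epistemic extension.*

*Proof.* The three extensions satisfy the axioms, and Example 1 below shows that they are distinct. Let $\boxtimes$ be any rule that satisfies the axioms.

Suppose first that $\eta=1$. Take finitely generated credal sets

$$K=\{p\ge0:f_i\cdot p\ge0\text{ for all }i\},\qquad L=\{q\ge0:g_j\cdot q\ge0\text{ for all }j\}.$$

We claim that

$$K\boxtimes L=\{t\in K\otimes_eL:(T_{f_i}\otimes T_{g_j})t\in H\boxtimes H\text{ for all }i,j\}. \tag{17}$$

Theorem 1 gives one inclusion. For the other, apply Theorem 5 with $K'=H\times\dots\times H$ and $T=(T_{f_i})_i$, adding the components as in Step 2. This shows that an element $t$ of $K\otimes_eL$ belongs to $K\boxtimes L$ as soon as each $(T_{f_i}\otimes I)t$ belongs to $H\boxtimes L$. These arrays lie in $H\otimes_eL$, so the same argument applies to their second factor. This proves (17).

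There are now three cases.

1\. *$\eta=1$ and $H\boxtimes H\ne H\otimes_sH$.* We first prove a cancellation law:

$$w\in H\otimes_eH,\quad q\in H,\quad w+h_1\otimes q\in H\boxtimes H\quad\Longrightarrow\quad w\in H\boxtimes H. \tag{18}$$

Apply Theorem 5 with $K'=L=H$ and $Tp=(p_0+p_2,\ p_1+p_2)$, so that $K=\{p\in\mathbb R^3_+:p_0\ge p_1\}$. Let $t$ consist of the two rows of $w$ followed by $q$. Then $t\in K\otimes_eH$ and $(T\otimes I)t=w+h_1\otimes q$, so $t\in K\boxtimes H$. Deleting the third row gives (18), by Theorem 1. In the same way we may cancel a term $q\otimes h_1$.

Put $\omega=h_0\otimes h_1+h_1\otimes h_0-h_0\otimes h_0$. By (6), the elements of $H\otimes_eH$ with $c_{00}=-1$ are exactly the matrices

$$\omega+a\,h_0\otimes h_1+h_1\otimes q,\qquad a\ge0,\ q\in H.$$

By assumption, $H\boxtimes H$ contains one of them. Cancelling the last term and then the middle term gives $\omega\in H\boxtimes H$. Hence $H\boxtimes H$ contains all of them, and it equals $H\otimes_eH$.

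By (17), $\boxtimes$ is the epistemic extension on finitely generated sets. For general $K$ and $L$, a density $t\in K\otimes_eL$ belongs to $K_0\otimes_eL_0$, where $K_0\subseteq K$ and $L_0\subseteq L$ are generated by its columns and its rows. Monotonicity gives $t\in K\boxtimes L$. So $\boxtimes$ is the epistemic extension.

2\. *$\eta=1$ and $H\boxtimes H=H\otimes_sH$.* Theorem 2 gives $K\boxtimes L\subseteq K\otimes_kL$. By (7) and (17), equality holds for finitely generated sets.

In general, take an interior point $p'$ of $K$ and put $T_\delta p=p+\delta s(p)p'$, where $\delta>0$ and $s$ is the sum of coordinates. This map sends the densities in $K$ to a compact subset of the interior of $K$. So there is a finitely generated $K_\delta$ with $T_\delta K\subseteq K_\delta\subseteq K$. Define $U_\delta$ and $L_\delta$ in the same way for $L$. If $t\in K\otimes_kL$, then

$$(T_\delta\otimes U_\delta)t\in K_\delta\otimes_kL_\delta=K_\delta\boxtimes L_\delta\subseteq K\boxtimes L.$$

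Letting $\delta\to0$ gives $t\in K\boxtimes L$. So $\boxtimes$ is Kuznetsov's extension.

3\. *$\eta<1$.* By Theorems 2 and 3, $\boxtimes$ is defined on proper cones without reference to frames, lies between $\otimes_s$ and $\otimes_k$, and satisfies (3) for all linear maps that respect the cones. The dual rule

$$K\boxtimes^*L=(K^*\boxtimes L^*)^*$$

inherits these properties by transposition, and it is associative by biduality. On credal sets it therefore satisfies the three axioms. By (5), $H\boxtimes^*H=H\otimes_sH$.

Theorem 4 gives $\eta=1/2$. If $w\in Q\boxtimes D$ and $\mu w=(z,x)$, then (9) and (11) give

$$\beta(\mathbf 1)\cdot w=z+x_1+x_2\ge0.$$

Thus $\beta(\mathbf 1)\in D\boxtimes^*Q$, and the dual rule falls under Case 2. It follows that $\boxtimes^*=\otimes_k$ on all proper cones, and so $\boxtimes=\otimes_s$. □

The theorem also holds for rules whose arguments and values are all finitely generated, because every cone used in the proof is then polyhedral.

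Theorem 6 has three immediate consequences. A rule that satisfies the axioms is symmetric in its two factors. A monotone associative rule that has the prescribed marginals and obeys (1) is either the strong extension or Kuznetsov's extension. Finally, the self-dual functorial products that Netzer [14] constructs between these two extensions cannot be associative.

## 6 Identifying a rule and dropping the axioms

Once the axioms are accepted, two upper probabilities determine the whole rule.

**Example 1** Let $X$ and $Y$ take values in $\{0,1\}$, with the assessments $P(X=1)\le1/2$ and $P(Y=1)\le1/2$, and let $A_1$ be the event $X\ne Y$. By (5), its upper probability is $1/2$ under both the strong extension and Kuznetsov's extension. The epistemic extension has one further vertex, $\omega/3$, which gives $2/3$.

Next let $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$ be pairs of bits, with the sole assessments $P(X_1=1)=P(Y_1=1)=1/2$. Let $A_2$ be the event $X_2+Y_2\equiv X_1Y_1\pmod2$, familiar from [4]. At a vertex of the strong extension, $X_2$ is a function of $X_1$ and $Y_2$ is a function of $Y_1$. Such functions can satisfy three of the four resulting equations, but not all four. On the other hand, the uniform density on $A_2$ belongs to the epistemic extension. Both marginal sets are tight, so that extension equals Kuznetsov's extension.

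| Rule | $\overline P(A_1)$ | $\overline P(A_2)$ |
|---|---|---|
| Strong | 1/2 | 3/4 |
| Kuznetsov | 1/2 | 1 |
| Epistemic | 2/3 | 1 |

By Theorem 6, no other pair of values is compatible with the axioms. In particular, any value $\overline P(A_2)<1$ forces the strong extension for all credal sets, and any value $\overline P(A_1)>1/2$ forces the epistemic extension. □

None of the axioms is redundant.

**Example 2** Take all joint densities whose $X$-marginal lies in $K$ and whose rows lie in $L$. This rule is monotone and associative, but it has irrelevance in one direction only.

For $0<\theta<1$, take all densities $(1-\theta)t+\theta t'$, where $t$ and $t'$ are densities in $K\otimes_sL$ and $K\otimes_kL$ respectively. This rule satisfies irrelevance, monotonicity and (1). It gives $\overline P(A_2)=(3+\theta)/4$, so it is not associative.

Finally, let $c_K$ be the centroid of the set of densities $K$, and take the convex hull of $K\otimes c_L$ and $c_K\otimes L$. Its slices parallel to either of these two sets are scaled copies of that set, centred on the other, so its centroid is $c_K\otimes c_L$. The rule is therefore associative. It satisfies irrelevance and has the prescribed marginals. For two vacuous binary marginals it is smaller than the strong extension, so by Theorem 1 it is not monotone. □

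## 7 Conclusion

On finite spaces, monotonicity and associativity leave exactly one rule strictly between the strong and epistemic extensions, and it is the rule obtained by multiplying expectation intervals. Any other compromise between the two must either depend on the grouping of the variables or violate monotonicity.

The proof uses auxiliary credal sets in which some events have zero lower probability, and it needs the rule on spaces of every finite size. We do not know whether further rules appear when only credal sets with positive lower probabilities are allowed. It also remains to classify the monotone associative rules with irrelevance in a single direction.
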